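# Composite Self-Concordant Minimization at a Cost Independent of the Regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many proximal-Newton subproblems are needed to minimize $F=f+g$, where $f$ is self-concordant and $g$ is convex. The known general bound is linear in the initial objective gap. When $g=0$, the square root of the gap suffices up to a logarithm. We give a homotopy method that attains the square-root rate for every $g$ and replaces the gap by a Bregman divergence that can be arbitrarily smaller. The function $g$ and the quadratic part of $f$ enter our bound only through the location of the solution. If $f$ is a sum of self-concordant terms with weights in $[1,W]$, the global phase takes $O(\sqrt{J(1+\ln W)}+1+\ln W)$ steps, where $J$ is the *unweighted* symmetric divergence between the start and the solution. We prove a matching lower bound for deterministic methods. The start need not be feasible.

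**Keywords:** proximal-Newton method, composite minimization, self-concordance, homotopy, Bregman divergence.

## 1 Introduction

We consider the composite convex problem
$$F^*:=\min_{x\in\mathbb R^n}\{F(x):=f(x)+g(x)\},\tag{1}$$
in which $g$ is accessed through scaled proximal operators and $f$ belongs to the following class.

**Definition 1 (Self-concordant functions).** A closed convex function $\phi$, of class $C^3$ on its open domain, is *standard self-concordant* if $|\varphi'''|\le2(\varphi'')^{3/2}$ for every restriction $\varphi$ of $\phi$ to a line.

Tran-Dinh, Kyrillidis and Cevher (2015, Section 3.1) proved that their proximal-Newton algorithm solves (1) to accuracy $\varepsilon$ within
$$\Big\lfloor\frac{\Delta}{0.017}\Big\rfloor+\Big\lfloor1.5\ln\ln\frac{0.28}{\varepsilon}\Big\rfloor+2\quad\text{iterations},\qquad\Delta:=F(x^0)-F^*.\tag{2}$$
We improve the first term. To display what it charges for, we write
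$$f(x)=q(x)+\sum_{i=1}^pw_i\,\phi_i(A_ix),\qquad1\le w_i\le W,\tag{3}$$
where $q$ is a convex quadratic, the $A_i$ are matrices, and the $\phi_i$ are standard self-concordant. This is no restriction. The *black-box case* $p=1$, $q=0$, $A_1=I$, $W=1$ covers the setting of (2).

Let $x^*$ solve (1) and put $y_i^*:=A_ix^*$. Fix starting points $y_i^0\in\operatorname{dom}\phi_i$, for instance $y_i^0=A_ix^0$. With $D_{\phi_i}$ the Bregman divergence of $\phi_i$, define
$$B_i:=D_{\phi_i}(y_i^*,y_i^0),\quad C_i:=D_{\phi_i}(y_i^0,y_i^*),\quad J:=\sum_i(B_i+C_i),\quad m:=\sum_i\min\{B_i,C_i\}.$$
Table 1 compares our bounds with the earlier ones.

| Method | Regularizer | Steps before quadratic convergence |
|---|---|---|
| Tran-Dinh et al. (2015) | any $g$ | $O(\Delta)$ |
| Dvurechensky and Nesterov (2024) | $g=0$ | $O(\sqrt{\Delta\ln(\Delta\mathcal D)})$ |
| Corollary 7(a) | any $g$ | $O(\sqrt{J\Lambda}+\Lambda)$, $\ \Lambda=1+\ln W$ |
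| Corollary 7(b) | any $g$ | $O(\sqrt{m\Lambda}+\Lambda)$, $\ \Lambda=1+\ln(WJ/m)$ |

*Table 1: Global complexity bounds. The first two rows are stated for large $\Delta$, and $\mathcal D$ is the diameter of the initial sublevel set in the local norm at $x^0$.*

### 1.1 Why is the objective gap too coarse a measure?

Suppose $y_i^0=A_ix^0$, and let $Q:=\nabla^2q$. Then
$$\Delta=\sum_iw_iC_i+\tfrac12\|x^0-x^*\|_Q^2+\big[g(x^0)-g(x^*)+\langle\nabla f(x^*),x^0-x^*\rangle\big].\tag{4}$$
The bracket is nonnegative because $-\nabla f(x^*)\in\partial g(x^*)$. Hence $m\le\Delta$.

A proximal-Newton subproblem models $q$ and $g$ exactly. Nevertheless, they can make the last two terms of (4) arbitrarily large while $x^0$ and $x^*$ stay fixed. Likewise, a large weight does not make the Hessian of $w_i\phi_i$ vary faster in relative terms, yet it multiplies $C_i$. We therefore ask whether (1) can be solved at a cost governed by the unweighted terms $\phi_i$ alone. It can, up to a logarithm of $W$, and this logarithm is necessary.

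### 1.2 Related work

Li, Andersen and Vandenberghe (2017) extend the analysis behind (2) to inexact subproblems. Lu (2017) sharpens (2) under an additional assumption. The closest result to ours is that of Dvurechensky and Nesterov (2024, Theorem 6), who follow the path $\nabla f(x)=t\nabla f(x^0)$ when $g=0$. Section 5.2 shows that the composite version of this path can be arbitrarily long while $J=1$.

Proximal path-following methods are known for self-concordant barriers (Tran-Dinh, Kyrillidis and Cevher, 2014; Tran-Dinh, Sun and Lu, 2017). The homotopy of Tran-Dinh, Liang and Toh (2018) treats self-concordant $f$ when $f$ is a barrier or $g$ is Lipschitz in the local norm. We assume neither.

Several of our ingredients have precedents.

- Infeasible interior-point methods reduce primal and dual residuals together (Kojima, Megiddo and Mizuno, 1993). Andersen and Ye (1999) rescale both the argument and the value of a monotone map.
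- Atkinson and Vaidya (1992) raise weights gradually to find the weighted analytic center of a polytope with $p$ constraints in $O(\sqrt p\ln W)$ steps.
- Permenter (2020) computes the symmetric divergence along the central path of a symmetric cone from primal-dual orthogonality. Our Lemma 4 uses monotonicity in a similar way.
- Square-root estimates for the length of central paths appear in Nesterov and Nemirovski (2008). Our count of dyadic intervals is of the type used by Birman and Solomyak (1967).
- Our lower bound uses the resisting-oracle method (Nemirovski and Yudin, 1983) on a chain of hidden directions, as in Arjevani, Shamir and Shiff (2019).

### 1.3 Our contributions

1. We construct a homotopy for (1) whose total movement is controlled by the numbers $B_i$ and $C_i$, for every $g$ and $q$ (Lemma 4).
2. We follow it with proximal-Newton subproblems and obtain the bounds in Table 1 (Theorem 6). In the black-box case, Corollary 7(b) is never worse than either earlier bound, up to absolute constants, and it can be better by an unbounded factor.
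3. Corollary 7(a) needs no tuning, whereas Corollary 7(b) uses parameters that depend on $x^*$. In the black-box case we remove this tuning at the price of a squared double logarithm of $J/m$, while always keeping the bound $O(1+m)$ (Theorem 8).
4. We show that $\sqrt{J(1+\ln W)}$ is the optimal order for deterministic methods once $J$ exceeds a constant multiple of $1+\ln W$ (Theorem 9).

As in (2), subproblems are solved exactly. The gains related to $q$ and the weights require access to the individual terms of (3).

**Paper outline.** Section 2 collects the tools. Section 3 presents the method and its complexity. Section 4 specializes the bounds to three models, and Section 5 gives lower bounds. Section 6 concludes. Technical proofs are in the appendix.

## 2 Preliminaries

**Local norms and divergences.** Let $\phi$ be standard self-concordant with positive definite Hessian. We write $\|h\|_y:=\langle\nabla^2\phi(y)h,h\rangle^{1/2}$ and denote the dual norm by $\|\cdot\|_y^*$. We set
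$$D_\phi(z,y):=\phi(z)-\phi(y)-\langle\nabla\phi(y),z-y\rangle,$$
$$J_\phi(y,z):=D_\phi(z,y)+D_\phi(y,z)=\langle\nabla\phi(z)-\nabla\phi(y),z-y\rangle.$$

**Standard self-concordant bounds.** Let $y\in\operatorname{dom}\phi$ and $r:=\|z-y\|_y$. We use the following facts (Nesterov, 2004, Section 4.1). If $r<1$, then $z\in\operatorname{dom}\phi$ and
$$(1-r)\|h\|_y\le\|h\|_z\le\frac{\|h\|_y}{1-r}\quad\text{for all }h,\tag{5}$$
$$\|\nabla\phi(z)-\nabla\phi(y)-\nabla^2\phi(y)(z-y)\|_y^*\le\frac{r^2}{1-r}.\tag{6}$$
For every $z\in\operatorname{dom}\phi$,
$$D_\phi(z,y)\ge r-\ln(1+r),\qquad J_\phi(y,z)\ge\frac{r^2}{1+r}.\tag{7}$$
A sum of standard self-concordant functions with coefficients at least $1$ is standard self-concordant.

**Asymmetry of the divergence.** The next lemma limits the logarithm in the last row of Table 1.

**Lemma 2.** *Let $y,z\in\operatorname{dom}\phi$, $R:=\|z-y\|_y$ and $D:=D_\phi(y,z)$. Then $\ln(1+R)\le D+1$ and*
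$$J_\phi(y,z)\le14(1+R)D\le e^{D+4}D.$$

## 3 A homotopy framework for composite self-concordant optimization

The following assumption is in force from now on.

**Assumption A.1.** *The function $f$ has the form (3), and each $\phi_i$ has positive definite Hessian. The function $g$ is proper, closed and convex. The value $F^*$ is finite, and the solution set of (1) is nonempty and bounded.*

The bound (2) is proved for a unique solution with $\nabla^2f(x^*)\succ0$. The kernel of a self-concordant Hessian is the same at all points of the domain, so Assumption A.1 holds in that setting.

We call $x\in\operatorname{dom}F$ an *$\varepsilon$-solution* if
$$F(x)-F^*\le\varepsilon^2,\qquad\|x-x^*\|_{x^*}\le\varepsilon,\qquad\|d\|_x\le\varepsilon.$$
Here the seminorms are those of $f$, and $d$ is any proximal-Newton direction at $x$, that is, $-\nabla f(x)-\nabla^2f(x)d\in\partial g(x+d)$. These conditions imply the guarantees that accompany (2).

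### 3.1 The homotopy path

**Scaling factors.** Fix a number $\Lambda\ge1+\ln W$ and a set $\mathcal I\subseteq\{1,\dots,p\}$. For $t\in[0,1]$ let
$$\tau(t):=\frac{e^{\Lambda t}-1}{e^\Lambda-1},\qquad\bar\tau(t):=e^{\Lambda(1-t)}\tau(t),\qquad\pi_i(t):=1+(w_i-1)\tau(t).$$
Since $w_i\le e^\Lambda$, the function $\pi_i(t)$ is a fixed convex combination of $1$ and $e^{\Lambda t}$. Therefore
$$1\le\pi_i(t)\le\pi_i(t+h)\le e^{\Lambda h}\pi_i(t)\qquad(0\le t\le t+h\le1).\tag{8}$$
Define functions $a_i,b_i$ of $t$ and constants $c_i,d_i$ by
$$(a_i,b_i,c_i,d_i):=\begin{cases}\big(w_i\tau/\pi_i,\ \bar\tau,\ 1,\ w_ie^{-\Lambda}\big),&i\in\mathcal I,\\ \big(\bar\tau,\ w_i\tau/\pi_i,\ w_ie^{-\Lambda},\ 1\big),&i\notin\mathcal I.\end{cases}$$
For $t>0$ put $\sigma:=1/\tau-1\ge0$. Substitution gives
$$\frac1{a_i}=1+\frac{c_i\sigma}{w_i},\qquad\frac1{b_i}=1+\frac{d_i\sigma}{w_i},\qquad\frac{w_i}{a_ib_i}=\frac{\pi_i}{\tau\bar\tau}.\tag{9}$$
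Thus $a_i,b_i\in(0,1]$, and both equal $1$ at $t=1$. Our complexity measure is
$$E:=\sum_i(c_iB_i+d_iC_i).$$

**The parametric problem.** For $y=(y_1,\dots,y_p)$ let $\Phi_t(y):=\sum_i\pi_i(t)\phi_i(y_i)$. This function is standard self-concordant, and we write $\|\cdot\|_{y,t}$ for its local norm. Set
$$Y_t(x):=\big(y_i^0+b_i(t)(A_ix-y_i^0)\big)_{i=1}^p,\qquad G(x):=g(x)+q(x)+\sum_iw_i\langle\nabla\phi_i(y_i^0),A_ix\rangle.$$
For $t\in(0,1]$ we consider
$$F_t(x):=G(x)+\frac1{\tau\bar\tau}\,D_{\Phi_t}\big(Y_t(x),y^0\big).\tag{10}$$
The function $F_1$ differs from $F$ by a constant. The factor $b_i$ shrinks the displacement seen by $\phi_i$, and $1/a_i$ magnifies the resulting change of its gradient. The term $g$ is left untouched.

**The proximal-Newton step.** Given $t\in(0,1]$ and $y\in\operatorname{dom}\Phi_t$, we replace $\Phi_t$ by its quadratic model at $y$ and compute
$$x^+\in\arg\min_x\Big\{G(x)+\frac1{\tau\bar\tau}\Big[\langle\nabla\Phi_t(y)-\nabla\Phi_t(y^0),Y_t(x)\rangle+\tfrac12\|Y_t(x)-y\|_{y,t}^2\Big]\Big\}.\tag{11}$$
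We then set $y^+:=Y_t(x^+)$ and $\lambda:=\|y^+-y\|_{y,t}$.

Problem (11) is one scaled proximal operation on $g$, with matrix $Q+\sum_iw_i(b_i/a_i)A_i^T\nabla^2\phi_i(y_i)A_i$. In the black-box case this is a positive multiple of a Hessian of $f$. So (11) is the same kind of subproblem as those counted in (2).

**Lemma 3.** *For $t\in(0,1]$, problem (11) has a solution and $F_t$ has a minimizer $x(t)$. The point $y(t):=Y_t(x(t))$ does not depend on the choice of minimizer.*

We put $y(0):=y^0$, so that the path joins $y^0$ to $y(1)=y^*$. The next lemma is our main estimate.

**Lemma 4.** *There is a nondecreasing function $\Psi$ on $[0,1]$, with $\Psi(0)=0$ and $\Psi(1)=E$, such that for $0\le t<t'\le1$,*
$$J_{\Phi_{t'}}\big(y(t),y(t')\big)\le\frac{e^{\Lambda(t'-t)}-1}{1-e^{-\Lambda}}\,\big(\Psi(t')-\Psi(t)\big).\tag{12}$$

We also need local estimates of the usual type; compare Tran-Dinh, Sun and Lu (2017, Theorem 1). The proofs of Lemmas 3–5 are in the appendix.

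**Lemma 5.** *Consider the step (11) at $(y,t)$.*

*(a) If $r:=\|y(t)-y\|_{y,t}<1$, then $\lambda\le r/(1-r)$.*

*(b) If $\lambda\le1/5$, then $y^+\in\operatorname{dom}\Phi_t$ and $\|y(t)-y^+\|_{y^+,t}\le\lambda^2/(1-2\lambda)\le1/15$.*

*(c) If $t=1$ and $\lambda\le\varepsilon\le1/5$, then $x^+$ is an $\varepsilon$-solution.*

### 3.2 A two-phase proximal-Newton method

Since $g$ is nonsmooth, the speed of the path can change abruptly. We therefore choose the increments of $t$ by bisection.

> **Algorithm 1** (*Homotopy proximal-Newton algorithm*)
>
> **Inputs:** $y^0$, $\Lambda\ge1+\ln W$, $\mathcal I$, and $\varepsilon\in(0,1/5]$.
>
> **Initialization:** Set $y:=y^0$. Create a list containing the interval $[0,1]$.
>
> **Phase 1.** While the list is nonempty:
> 1. Let $[t,t']$ be its leftmost interval. Perform (11) at $(y,t')$.
> 2. If $\lambda\le1/5$, *accept*: set $y:=y^+$ and delete the interval.
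> 3. Otherwise, *reject*: keep $y$ and replace the interval by its two halves.
>
> **Phase 2.** While $\lambda>\varepsilon$, perform (11) at $(y,1)$ and set $y:=y^+$.
>
> **Output:** the last point $x^+$.

The algorithm evaluates no objective values and needs no point of $\operatorname{dom}F$.

**Iteration-complexity analysis.** We count every subproblem, including the rejected ones.

**Theorem 6.** *Algorithm 1 returns an $\varepsilon$-solution. Phase 1 solves*
$$K_1\le102\sqrt{\Lambda E}+16\Lambda$$
*subproblems, and Phase 2 solves at most $\lceil\log_2\log_2(1/\varepsilon)\rceil$.*

*Proof.* During Phase 1, the list is a partition of some interval $[t,1]$ into dyadic intervals. By Lemma 5(b), the current point satisfies $\|y(t)-y\|_{y,t}\le1/15$. An interval that has been tried is deleted or split, so it is never tried again.

Suppose $[t,t']$ is rejected and its length $h$ is at most $1/(4\Lambda)$. By (8),
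$$\|y(t)-y\|_{y,t'}\le e^{1/8}/15<1/13.$$
Since $\lambda>1/5$, Lemma 5(a) gives $\|y(t')-y\|_{y,t'}>1/6$. The triangle inequality and (5) yield
$$\|y(t')-y(t)\|_{y(t),t'}>\frac{12}{13}\Big(\frac16-\frac1{13}\Big)=\frac{14}{169}.$$
By (7), the left side of (12) exceeds $196/(169\cdot183)>1/160$. Since $\Lambda\ge1$ and $\Lambda h\le1/4$, the fraction in (12) is at most
$$\frac{4(e^{1/4}-1)}{1-e^{-1}}\,\Lambda h<1.8\,\Lambda h.$$
Hence
$$\Psi(t')-\Psi(t)>\frac1{288\,\Lambda h}.\tag{13}$$

Put $S:=288\Lambda E$. The $2^k$ dyadic intervals of length $2^{-k}$ do not overlap, and $\Psi$ increases by $E$ in total. So at most $\min\{2^k,S2^{-k}\}$ of them satisfy (13). If $S=0$, none does. Otherwise, write the largest number $2^k\le\sqrt S$ with $k\in\mathbb Z$ as $\theta\sqrt S$, where $\theta\in(1/2,1]$. Then
$$\sum_{k\in\mathbb Z}\min\{2^k,S2^{-k}\}=(2\theta+1/\theta)\sqrt S\le3\sqrt S\le51\sqrt{\Lambda E}.$$
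There are at most $8\Lambda-1$ dyadic intervals longer than $1/(4\Lambda)$. Thus there are at most $51\sqrt{\Lambda E}+8\Lambda-1$ rejections.

Each rejection lengthens the list by one, and each acceptance shortens it by one. Phase 1 therefore ends, with one more acceptance than rejections. This proves the bound on $K_1$.

The last step of Phase 1 has $t'=1$ and $\lambda_0\le1/5$. By Lemma 5(b) and (a), the values of $\lambda$ in Phase 2 satisfy
$$\lambda_{j+1}\le\frac{\lambda_j^2}{1-2\lambda_j-\lambda_j^2}\le2\lambda_j^2.$$
Thus $2\lambda_j\le2^{-2^j}$, and $\lambda_j\le\varepsilon$ once $j\ge\log_2\log_2(1/\varepsilon)$. Lemma 5(c) completes the proof. ∎

In the statements below, the ratio $0/0$ is read as $1$.

**Corollary 7.**

*(a) For $\Lambda=1+\ln W$ and any $\mathcal I$, we have $K_1\le102\sqrt{J\Lambda}+16\Lambda$.*

*(b) For $\Lambda=1+\ln(WJ/m)$ and $\mathcal I=\{i:B_i\le C_i\}$, we have $K_1\le120\sqrt{m\Lambda}+16\Lambda$. Moreover, $\Lambda\le m+5+\ln W$.*

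*(c) In the black-box case with $y^0=x^0\in\operatorname{dom}F$, the choice in (b) gives*
$$K_1\le136\sqrt{\Delta\big(4+\ln(1+\|x^0-x^*\|_{x^0})\big)}+80\le136\sqrt{\Delta(\Delta+5)}+80.$$

*Proof.* For (a), note that $c_i,d_i\le1$, so $E\le J$.

For (b), we have $E\le m+We^{-\Lambda}J=(1+1/e)m$. Lemma 2 gives $B_i+C_i\le e^{m+4}\min\{B_i,C_i\}$, so $J\le e^{m+4}m$.

For (c), the inequality $\Lambda\le m+5$ implies $\Lambda\le\sqrt{m\Lambda}+5$. Hence $K_1\le136\sqrt{m\Lambda}+80$. The function $s\mapsto s(1+\ln(J/s))$ increases on $(0,J]$, so $m\Lambda\le C_1(1+\ln(J/C_1))$. Now apply Lemma 2 with $y=x^0$ and $z=x^*$, and use $C_1\le\Delta$. ∎

### 3.3 A modification without tuning

For $s=0,1,2,\dots$, we perform the following stage. For each $j\in\{0,\dots,s\}$ and each $\mathcal I\in\{\emptyset,\{1,\dots,p\}\}$, run Phase 1 from $y^0$ with $\Lambda=\ln W+2^j$. Abandon the run if it has not finished after
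$$\Big\lfloor\frac{64\cdot2^s}{(1+\min\{j,s-j\})^2}\Big\rfloor$$
subproblems. The first run that finishes proceeds to Phase 2.

**Theorem 8.** *Let $\bar m:=\min\{\sum_iB_i,\sum_iC_i\}$, $\ell:=1+\ln(J/\bar m)$ and $\bar\Lambda:=\ell+\ln W$. The modified method returns an $\varepsilon$-solution after*
$$O\Big(\min\Big\{1+\bar m+\ln W,\ \big(\sqrt{\bar m\bar\Lambda}+\bar\Lambda\big)\ln^2(2\ell)\Big\}\Big)+\lceil\log_2\log_2(1/\varepsilon)\rceil$$
*subproblems, with an absolute implied constant.*

The proof is in the appendix. When $p=1$, we have $\bar m=m$. When $y_i^0=A_ix^0$, we have $\bar m\le\Delta$ by (4).

## 4 Concrete instances of the framework

We revisit the three models of Tran-Dinh et al. (2015). In each, $g$ may be any regularizer for which Assumption A.1 holds. The counts below refer to the global phase.

### 4.1 Graphical model selection

Here $f(\Theta)=\operatorname{tr}(\widehat\Sigma\Theta)-\ln\det\Theta$ on symmetric $d\times d$ matrices. We take $p=1$ and $\phi_1=-\ln\det$. If $\rho_1,\dots,\rho_d$ are the eigenvalues of $\Theta_0^{-1}\Theta^*$, then
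$$B_1=\sum_j(\rho_j-1-\ln\rho_j),\qquad C_1=\sum_j(\rho_j^{-1}-1+\ln\rho_j).$$
Corollary 7(a) gives the warm-start bound
$$K_1\le102\Big(\sum_j(\rho_j-1)^2/\rho_j\Big)^{1/2}+16.$$
It holds even if $\Theta_0$ violates constraints encoded in $g$.

For a cold start, suppose $\alpha I\preceq\Theta^*\preceq\beta I$. Take $\Theta_0=\beta I$, $\mathcal I=\{1\}$ and $\Lambda=1+\ln(\beta/\alpha)$. Then $B_1\le d\ln(\beta/\alpha)$ and $C_1\le d\beta/\alpha$. So $E\le d\Lambda$ and $K_1\le(102\sqrt d+16)\Lambda$.

### 4.2 Poisson intensity reconstruction

Here $q$ is linear, each $A_i$ is a row vector, $\phi_i=-\ln$, and the $w_i$ are the $p$ nonzero photon counts. With $\rho_i:=A_ix^*/y_i^0$ we have $J=\sum_i(\rho_i-1)^2/\rho_i$.

If all $\rho_i$ lie in $[1/2,2]$, then $J\le p/2$ and
$$K_1=O\big(\sqrt{p(1+\ln W)}+\ln W\big).$$
In contrast, a start $x^0$ with all $\rho_i=2$ has $\Delta\ge(\ln2-\frac12)\sum_iw_i$. A bound of order $\Delta$ or $\sqrt\Delta$ thus grows polynomially with the photon counts, while ours grows logarithmically.

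### 4.3 Heteroscedastic LASSO

Here $f(\beta,s)=\frac1{2N}\|X\beta-sb\|_2^2-\ln s$, with $N$ observations. We place the least-squares term in $q$, which leaves the single term $-\ln s$. The formulas of Section 4.1 with $d=1$ give $m\le|\ln(s^*/s^0)|$. By Theorem 8, $O(1+|\ln(s^*/s^0)|)$ subproblems suffice. The bound has no other dependence on the data, the dimension or the penalty.

## 5 Lower bounds

### 5.1 Optimality of the rate

Consider a deterministic method that knows $q$, $g$, $A_i$, $w_i$ and $y^0$, and has unlimited computing power. In one *round*, it chooses a point for every $i$. It receives the value, gradient and Hessian of $\phi_i$ there, or learns that the point lies outside $\operatorname{dom}\phi_i$. Each step (11) uses at most one round.

**Theorem 9.** *Let $W\ge1$, $\Lambda:=1+\ln W$ and $\bar J\ge1296\Lambda$. Suppose a deterministic method finds $\hat x$ with $F(\hat x)-F^*<1$ on every instance, of any size, that has weights in $[1,W]$ and $J\le\bar J$. Then it needs at least $\sqrt{\bar J\Lambda}/36$ rounds on some such instance with $g=0$.*

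Algorithm 1 with $\varepsilon=1/5$ skips Phase 2. By Corollary 7(a), it solves this task in at most $103\sqrt{\bar J\Lambda}$ rounds. The complexity of the class is therefore $\Theta(\sqrt{\bar J(1+\ln W)})$.

### 5.2 A comparison with the earlier schemes

Our bounds cannot be obtained by a better analysis of the algorithm behind (2).

**Proposition 10.** *Let $f(x)=x_2-\ln(x_2-x_1^2)$, $g=0$ and $R\ge2$, viewed as a black-box instance.*

*(a) For $x^0=(R,R^2+1)$ we have $J=2R^2$. Every method that takes positive steps along Newton directions needs at least $R^2/8$ iterations to reach $F-F^*\le1$.*

*(b) For $x^0=(8R,65R^2)$ we have $m\le2\ln R+64$. The algorithm behind (2) needs at least $R^2/2$ iterations to reach $F-F^*\le1$.*

Part (a) covers every line search. By Corollary 7(a) and Theorem 8, our methods need $O(R)$ steps in case (a) and $O(\ln R)$ steps in case (b).

Next, consider the direct composite extension $t\nabla F(x^0)\in\partial F(x)$ of the path of Dvurechensky and Nesterov. Take $f=\phi_1=\frac12\|x\|_2^2$ on $\mathbb R^2$, $T:=5R^2$, and
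$$g(x):=\max\big\{0,\ T(x_1-\tfrac14)-Rx_2,\ 2T(x_1-\tfrac12)\big\}.$$
For $x^0=(1,0)$ we have $x^*=0$, $J=1$ and $\nabla F(x^0)=(1+2T,0)$. Also $\nabla F(\frac12,R)=\frac12\nabla F(x^0)$. This path therefore passes through $(\frac12,R)$, and no function of $J$ bounds its length.

## 6 Conclusions

The global cost of composite self-concordant minimization is governed by the unweighted divergences of the self-concordant terms. The regularizer and the quadratic part matter only through the position of the solution, and the weights cost a logarithm. In terms of $J$ and $W$, our rate is optimal for deterministic methods in the range of Theorem 9.

We have not shown that the factor $\ln^2(2\ell)$ in Theorem 8 is necessary. Nor have we shown that $m$ can replace $\bar m$ there when $p$ is large and the set $\mathcal I$ is unknown.

## Appendix A. Technical proofs

### A.1 Proof of Lemma 2

Assume $y\ne z$ and let $\varphi(s):=\phi(y+s(z-y))$. Then $D=\int_0^1s\varphi''(s)\,ds$ and $J_\phi(y,z)=\int_0^1\varphi''(s)\,ds$. Self-concordance says that $(\varphi'')^{-1/2}$ is $1$-Lipschitz. Hence
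$$\frac{R^2}{(1+sR)^2}\le\varphi''(s)\le\frac{R^2}{(1-sR)^2},$$
where the upper bound requires $sR<1$. The lower bound gives $D\ge\ln(1+R)-R/(1+R)$, which proves the first claim.

Let $\eta:=1/(2+2R)$. Then $2\eta\le1$ and $\eta R\le1/2$, so
$$\int_0^\eta\varphi''\le\frac{\eta R^2}{1-\eta R}\le2\eta R^2,\qquad\int_\eta^{2\eta}\varphi''\ge\frac{\eta R^2}{(1+\eta R)(1+2\eta R)}\ge\frac{\eta R^2}3.$$
Therefore $J_\phi(y,z)\le7\int_\eta^1\varphi''\le7D/\eta=14(1+R)D$. Finally, $14(1+R)\le14e^{D+1}\le e^{D+4}$. ∎

### A.2 Properties of the path: Lemmas 3 and 4

**Proof of Lemma 3.** Write $Ax:=(A_ix)_i$ and $v_i^*:=\nabla\phi_i(y_i^*)-\nabla\phi_i(y_i^0)$. Optimality of $x^*$ means $-\sum_iw_iA_i^Tv_i^*\in\partial G(x^*)$. Thus
$$G(x)\ge\text{const}-\sum_iw_i\langle v_i^*,A_ix\rangle.\tag{14}$$
With $z:=Y_t(x)$, relations (9) and (14) give
$$\begin{aligned}F_t(x)&\ge\text{const}+\sum_i\frac{w_i}{a_ib_i}\big[D_{\phi_i}(z_i,y_i^0)-a_i\langle v_i^*,z_i\rangle\big]\\&=\text{const}+\sum_i\frac{w_i}{a_ib_i}\big[(1-a_i)D_{\phi_i}(z_i,y_i^0)+a_iD_{\phi_i}(z_i,y_i^*)\big].\end{aligned}$$
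By (7), the right side tends to infinity as $\|Ax\|\to\infty$. By (14), so does the objective of (11).

Let $P$ be either of these two objectives. It is closed and convex. It is finite at $x^*$, because the $i$th block of $Y_t(x^*)$ lies between $y_i^0$ and $y_i^*$.

Suppose the closed convex set $\{P\le P(x^*)\}$ were unbounded. It would contain a ray $x^*+sh$, $s\ge0$, with $h\ne0$. The growth just shown forces $Ah=0$. Both $P-G$ and $F-G$ depend only on $Ax$, so $F\le F^*$ on this ray. This contradicts Assumption A.1. Hence $P$ attains its minimum.

The uniqueness of $y(t)$ follows from the strict convexity of $\Phi_t$. ∎

**Proof of Lemma 4.** For $t>0$ put
$$u_i:=y_i(t)-y_i^0,\qquad v_i:=\nabla\phi_i(y_i(t))-\nabla\phi_i(y_i^0),$$
$$U_i:=D_{\phi_i}(y_i(t),y_i^0),\qquad V_i:=D_{\phi_i}(y_i^0,y_i(t)).$$
Define
$$\Psi(t):=\sum_i\Big(\frac{c_iU_i}{b_i}+\frac{d_iV_i}{a_i}\Big),\qquad\Psi(0):=0.$$
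Then $\Psi(1)=E$. It suffices to prove (12), since (12) implies that $\Psi$ is nondecreasing. Primes will denote values at $t'$, and $h:=t'-t$.

*Step 1: monotonicity.* Let $t>0$. By (9), the optimality condition for (10) is
$$-\sum_i\frac{w_i}{a_i}A_i^Tv_i\in\partial G(x(t)).$$
Also $A_ix(t)=y_i^0+u_i/b_i$. Since $\partial G$ is monotone,
$$\sum_iw_i\Big\langle\frac{v_i}{a_i}-\frac{v_i'}{a_i'},\ \frac{u_i}{b_i}-\frac{u_i'}{b_i'}\Big\rangle\le0.\tag{15}$$
No other property of $g$ or $q$ is used.

*Step 2: an identity for each term.* Fix $i$ and drop the index. Write $y,y'$ for $y_i(t),y_i(t')$ and $D$ for $D_{\phi_i}$. The definition of $D$ gives
$$\langle v,u\rangle=U+V,\qquad\langle v,u'\rangle=U'+V-D(y',y),$$
$$\langle v',u'\rangle=U'+V',\qquad\langle v',u\rangle=U+V'-D(y,y').$$
Expanding, the inner product in (15) equals
$$\frac{D(y',y)}{ab'}+\frac{D(y,y')}{a'b}-\Big(\frac1a-\frac1{a'}\Big)\Big(\frac{U'}{b'}-\frac Ub\Big)-\Big(\frac1b-\frac1{b'}\Big)\Big(\frac{V'}{a'}-\frac Va\Big).$$
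By (9), $w(1/a-1/a')=c(\sigma-\sigma')$ and $w(1/b-1/b')=d(\sigma-\sigma')$. So (15) becomes
$$\sum_i\Big[\frac{w_i}{a_ib_i'}D_{\phi_i}(y_i',y_i)+\frac{w_i}{a_i'b_i}D_{\phi_i}(y_i,y_i')\Big]\le(\sigma-\sigma')\big(\Psi(t')-\Psi(t)\big).\tag{16}$$

*Step 3: the coefficients.* In an order that depends on whether $i\in\mathcal I$, the two coefficients on the left of (16) are
$$\frac{\pi_i'}{\tau'\bar\tau}=\frac{\pi_i'\,e^{\Lambda(t-1)}}{\tau\tau'}\qquad\text{and}\qquad\frac{\pi_i}{\tau\bar\tau'}=\frac{e^{\Lambda h}\pi_i\,e^{\Lambda(t-1)}}{\tau\tau'}.$$
By (8), the second is at least the first. Moreover,
$$\sigma-\sigma'=\frac{\tau'-\tau}{\tau\tau'}=\frac{e^{\Lambda(t-1)}}{\tau\tau'}\cdot\frac{e^{\Lambda h}-1}{1-e^{-\Lambda}}.$$
Dividing (16) by $e^{\Lambda(t-1)}/(\tau\tau')$ proves (12) for $t>0$.

*Step 4: the case $t=0$.* The left side of (12) is now $\sum_i\pi_i'(U_i'+V_i')$, and the right side is $e^\Lambda\tau'\Psi(t')$. In the latter, the coefficients of $U_i'$ and $V_i'$ are $e^{\Lambda t'}$ and $\pi_i'$ in some order. Both are at least $\pi_i'$ by (8). ∎

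### A.3 Local estimates: Lemma 5

Write $\Phi:=\Phi_t$, $H:=\nabla^2\Phi(y)$ and $z:=y(t)$, and omit $t$ from the norms. Let $L$ be the linear part of $Y_t$. The optimality conditions for (11) and (10) are
$$-L^T\big(\nabla\Phi(y)+H(y^+-y)-\nabla\Phi(y^0)\big)\in\tau\bar\tau\,\partial G(x^+),$$
$$-L^T\big(\nabla\Phi(z)-\nabla\Phi(y^0)\big)\in\tau\bar\tau\,\partial G(x(t)).$$
Since $L(x^+-x(t))=y^+-z$, monotonicity gives
$$\langle\nabla\Phi(y)+H(y^+-y)-\nabla\Phi(z),\ y^+-z\rangle\le0.\tag{17}$$

(a) Rearranging (17) and using (6),
$$\|y^+-z\|_y^2\le\langle\nabla\Phi(z)-\nabla\Phi(y)-H(z-y),\,y^+-z\rangle\le\frac{r^2}{1-r}\|y^+-z\|_y.$$
Hence $\lambda\le r+r^2/(1-r)=r/(1-r)$.

(b) Since $\lambda<1$, we have $y^+\in\operatorname{dom}\Phi$. Let $\xi:=\nabla\Phi(y^+)-\nabla\Phi(y)-H(y^+-y)$. By (5) and (6),
$$\|\xi\|_{y^+}^*\le\delta:=\frac{\lambda^2}{(1-\lambda)^2}.$$
With $r_+:=\|z-y^+\|_{y^+}$, inequalities (7) and (17) give
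$$\frac{r_+^2}{1+r_+}\le J_\Phi(y^+,z)\le\langle\xi,y^+-z\rangle\le\delta r_+.$$
Thus $r_+\le\delta/(1-\delta)=\lambda^2/(1-2\lambda)$.

(c) Now $y^+=Ax^+$ and $z=Ax^*$. Both $\delta$ and $r_+$ are at most $\varepsilon/3$. The optimality condition for (11) reads
$$A^T\xi\in\nabla f(x^+)+\partial g(x^+).$$
Therefore $x^+\in\operatorname{dom}F$ and
$$F(x^+)-F^*\le\langle\xi,y^+-z\rangle\le\varepsilon^2/9.$$
Identity (4), applied to $x^+$ in place of $x^0$, gives $\|x^+-x^*\|_Q^2\le2\varepsilon^2/9$. Together with (5), this yields
$$\|x^+-x^*\|_{x^*}^2=\|x^+-x^*\|_Q^2+\|y^+-z\|_z^2\le\frac{2\varepsilon^2}9+\Big(\frac{r_+}{1-r_+}\Big)^2\le\varepsilon^2.$$
Finally, let $d$ be a proximal-Newton direction at $x^+$. Monotonicity of $\partial g$ gives $\|d\|_{x^+}^2\le-\langle\xi,Ad\rangle\le\delta\|d\|_{x^+}$. So $\|d\|_{x^+}\le\varepsilon$. ∎

### A.4 Proof of Theorem 8

By Theorem 6, any run that finishes Phase 1 leads to an $\varepsilon$-solution within the stated number of further steps. Since $\sum_j(1+j)^{-2}$ converges, stages $0,\dots,s$ together cost $O(2^s)$ subproblems. It remains to bound the first successful stage.

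Take $\mathcal I=\{1,\dots,p\}$ if $\bar m=\sum_iB_i$, and $\mathcal I=\emptyset$ otherwise. If $2^j\ge\ell$, then $E\le\bar m+e^{-2^j}J\le2\bar m$. The corresponding run needs at most
$$N_j:=102\sqrt{2\bar m(\ln W+2^j)}+16(\ln W+2^j)$$
subproblems. Applying Lemma 2 to each term gives $\ell\le\bar m+5$.

First, suppose $2^s\ge\max\{41\bar m,\ \bar m+5,\ \ln W\}$. Then $N_s\le204\sqrt{\bar m2^s}+32\cdot2^s\le64\cdot2^s$, so the run with $j=s$ finishes. This proves the first bound.

Second, let $j:=\lceil\log_2\ell\rceil$. This run finishes in any stage $s\ge j$ with $64\cdot2^s\ge(1+j)^2N_j$. Here $2^j\le2\ell$ and $N_j=O(\sqrt{\bar m\bar\Lambda}+\bar\Lambda)$. This proves the second bound. ∎

### A.5 Lower bounds: Theorem 9 and Proposition 10

**Proof of Theorem 9.** Let $N:=\lfloor\sqrt{\bar J\Lambda}/12\rfloor$. Since $\sqrt{\bar J\Lambda}/12\ge3\Lambda\ge3$, we have $N\ge\max\{3,\Lambda\}$ and $N-1\ge\sqrt{\bar J\Lambda}/36$. We show that $N-2$ rounds do not suffice.

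*Two scalar functions.* Let $\psi$ and $\chi$ vanish at $0$ together with their first derivatives, and let
$$\psi''(s):=\frac1{1+(|s|-1)_+^2}\quad(s\in\mathbb R),\qquad\chi''(s):=\frac1{\cos^2\big((|s|-1)_+\big)}\quad(|s|<1+\tfrac\pi2).$$
Both are $C^3$ and equal $s^2/2$ on $[-1,1]$. The functions $(\psi'')^{-1/2}$ and $(\chi'')^{-1/2}$ are $1$-Lipschitz, and $\chi$ tends to infinity at the ends of its domain. So both are standard self-concordant. For $s\ge1$,
$$\psi'(s)=1+\arctan(s-1)\in[1,3),\qquad\chi'(\psi'(s))=s.$$

*The instance.* Let $e_1,\dots,e_{N+1}$ be unit vectors in $\mathbb R^{2N}$, with $e_1$ fixed in advance. For $1\le i\le N$ and $u,v\in\mathbb R^{2N}$, put $\zeta:=\langle e_i,u\rangle$ and $\zeta':=\langle e_{i+1},v\rangle$, and define
$$\phi_i(u,v):=\psi(\zeta+\zeta')+\chi(\zeta-\zeta')+\|u-\zeta e_i\|_2^2+\|v-\zeta'e_{i+1}\|_2^2.$$
This function is standard self-concordant with positive definite Hessian. Near any point with $\zeta=\zeta'=0$, it equals $\|u\|_2^2+\|v\|_2^2$.

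The variable is $x=(x_1,\dots,x_N)$ with $x_i\in\mathbb R^{2N}$, and we put $x_{N+1}:=0$. Set
$$\gamma:=W^{-1/(2N)},\qquad A_ix:=(x_i,\gamma x_{i+1}),\qquad w_i:=\gamma^{-2(N-i)}\in[1,W],\qquad y^0:=0.$$
The map $s\mapsto s-\psi'(s)$ is a bijection from $[1,\infty)$ onto $[0,\infty)$. We can thus define numbers $\alpha_i\ge1$ and $\beta_i:=\psi'(\alpha_i)$ by
$$\alpha_N=1,\qquad\alpha_{i-1}-\beta_{i-1}=\gamma(\alpha_i+\beta_i).$$
Finally, let $q(x):=-w_1(\alpha_1+\beta_1)\langle e_1,x_1\rangle$ and $g:=0$. The data given to the method do not involve $e_2,\dots,e_{N+1}$.

*The solution.* In terms of $z_i:=\langle e_i,x_i\rangle$, the objective is
$$-w_1(\alpha_1+\beta_1)z_1+\sum_iw_i\big[\psi(z_i+\gamma z_{i+1})+\chi(z_i-\gamma z_{i+1})\big]$$
plus a positive definite quadratic form in the components $x_i-z_ie_i$.

At $z_i^*:=(\alpha_i+\beta_i)/2$, the arguments of $\psi$ and $\chi$ in the $i$th term are $\alpha_i$ and $\beta_i$. Their derivatives there are $\beta_i$ and $\alpha_i$. The partial derivative in $z_1$ therefore vanishes. For $i\ge2$, the partial derivative in $z_i$ is
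$$w_i(\alpha_i+\beta_i)-\gamma w_{i-1}(\alpha_{i-1}-\beta_{i-1})=(w_i-\gamma^2w_{i-1})(\alpha_i+\beta_i)=0.$$
So $x_i^*=z_i^*e_i$ is the unique solution, and $z_N^*=1$.

If $\langle e_N,\hat x_N\rangle=0$, then either $F(\hat x)=\infty$ or, by (4),
$$F(\hat x)-F^*\ge D_\psi(0,1)+D_\chi(0,1)=1.\tag{18}$$

*The divergence.* Since $\alpha_{i-1}\le\gamma\alpha_i+6$,
$$\alpha_i\le6\sum_{j=0}^{N-1}\gamma^j\le6\Big(1+N\int_0^1W^{-s/2}\,ds\Big)\le6\Big(1+\frac{3N}\Lambda\Big)\le\frac{24N}\Lambda.$$
Here we bounded the integral by $\min\{1,2/\ln W\}\le3/\Lambda$. As $\nabla\phi_i(0)=0$, we have
$$B_i+C_i=\langle\nabla\phi_i(y_i^*),y_i^*\rangle=2\alpha_i\beta_i\le6\alpha_i.$$
Hence $J\le144N^2/\Lambda\le\bar J$.

*The adversary.* In each round, $e_j$ is paired with at most two query vectors: the first argument of $\phi_j$ and the second argument of $\phi_{j-1}$. Call these the *tests* of $e_j$.

After seeing the queries of round $k\le N-2$, choose $e_{k+1}$ orthogonal to all its tests so far. Answer truthfully for $i\le k$, which requires only $e_1,\dots,e_{k+1}$. For $i>k$, answer according to $\|u\|_2^2+\|v\|_2^2$.

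When the method outputs $\hat x$, choose each remaining $e_j$ orthogonal to all its tests, and also take $e_N\perp\hat x_N$. Each choice involves fewer than $2N$ linear constraints, so it is possible.

For $i>k$, both $e_i$ and $e_{i+1}$ are orthogonal to their tests from round $k$. All answers therefore agree with the final instance. By (18), the method fails on it. ∎

**Proof of Proposition 10.** Put $u:=x_1$ and $s:=x_2-x_1^2$. Then $f=u^2+s-\ln s$. The minimizer has $(u,s)=(0,1)$, and $F-F^*\ge u^2$. Direct calculation gives
$$B_1=\ln s_0+\frac{1-s_0+u_0^2}{s_0},\qquad C_1=u_0^2+s_0-1-\ln s_0.$$
This proves the claims on $J$ and $m$.

For a direction $h$ let $\dot s:=h_2-2uh_1$. Then
$$\langle\nabla f,h\rangle=2uh_1+(1-1/s)\dot s,\qquad\|h\|_x^2=2h_1^2/s+\dot s^2/s^2.$$
So the Newton direction has $h_1=-su$ and $\dot s=s(1-s)$, and its norm satisfies $\lambda^2=2su^2+(1-s)^2$. A step of size $\alpha>0$ gives, with $\delta:=\alpha su$,
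$$u^+=u-\delta,\qquad s^+=s+\alpha s(1-s)-\delta^2.\tag{19}$$

(a) Consider any start with $u_0>0$ and $s_0\le1$. Let $K$ be the first index with $u_K\le u_0/2$; if there is none, we are done. Put $S:=\sum_{k<K}\delta_k\ge u_0/2$.

By (19), $s_{k+1}\le s_k+2\delta_k/u_0-\delta_k^2$ for $k<K$. Since $s_K>0$,
$$\frac{S^2}K\le\sum_{k<K}\delta_k^2\le1+\frac{2S}{u_0}\le\frac{4S}{u_0}.$$
Thus $K\ge u_0^2/8$, and $F-F^*>u_0^2/4$ before step $K$. Taking $u_0=R$ proves (a).

(b) Here $u_0=8R$ and $s_0=R^2$. While $1\le s\le R^2$ and $u\ge2R$, we have $\lambda>1$, so the algorithm uses the damped step $\alpha=1/(1+\lambda)$. In this region,
$$\sqrt{2s}\,u\le1+\lambda\le s+\sqrt{2s}\,u\le2\sqrt s\,u.$$
Hence $\sqrt s/2\le\delta\le\sqrt{s/2}$, and (19) gives $s^+\le3s/4$. Over these steps, $u$ decreases by at most
$$\frac{R/\sqrt2}{1-\sqrt3/2}<6R.$$
By induction, the iterates keep $u\ge2R$ up to and including the first one with $s<1$. From that point, the argument of (a) requires at least $(2R)^2/8=R^2/2$ further iterations. ∎
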